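# Mode Insertion in Switched Systems: Finite Termination at Regular Bang-Bang Extremals and the Exact Rate $m^{-2}$ at a Nondegenerate Singular Arc

Claude

*Autonomous unpublished manuscript*

**Abstract—** The mode-insertion algorithm of Axelsson, Wardi, Egerstedt and Verriest alternates between optimizing the switching times of a schedule and inserting one new mode. Its optimality function $\Theta_m$ is known to tend to zero. We study how fast this happens for smooth systems whose limiting extremals are regular concatenations of bang arcs and singular arcs. The algorithm cannot approach a regular bang-bang extremal without stopping. If the limiting extremals have one singular arc and a nonsingular shooting Jacobian, then $|\Theta_m|$ and the cost error are of exact order $m^{-2}$, whichever descent method completes the timing optimization. With several singular arcs, under the same conditions, they are $O(m^{-1})$, and one extra line search gives the exact order $m^{-2}$. The proofs rest on a rigidity property: near such an extremal, a Kuhn-Tucker schedule is determined by its numbers of switches along the singular arcs.

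**Keywords.** Switched Systems, Mode Insertion, Singular Arcs, Finite Termination, Convergence Rate

## I. INTRODUCTION

Let $A$ be a finite set of modes, and let the state $x\in\mathbb R^n$ obey

$$\dot x=f_{u(t)}(x),\qquad x(0)=x_0,\tag{1}$$

where $u:[0,T]\to A$ is piecewise constant. The signal $u$ is described by a *schedule*, which consists of a modal sequence $\sigma$ and a vector of switching times. The aim is to minimize

$$J=\int_0^TL(x)\,dt.\tag{2}$$

Axelsson, Wardi, Egerstedt and Verriest [1], [2] proposed a two-level method based on the gradient formulas of [3]. It computes a Kuhn-Tucker point for the switching times, inserts the mode with the most negative insertion gradient $\Theta_m$, and repeats. Their main theorem [1, Theorem 4.1] says that $\Theta_m\to0$ if the method does not stop.

Ref. [4] extended this approach to constrained systems. Refs. [5], [6] change many modes at once, and [7] relaxes the problem and projects back onto schedules. These analyses are based on sufficient descent, and [5] contains a descent estimate that is uniform in the length of $\sigma$. Such arguments give limited information about rates. A decrease proportional to $\Theta_m^2$ yields $o(m^{-1/2})$ for the best of the first $m$ iterates, and for steepest descent that exponent cannot be improved [8]. We know of no published result giving finite termination or a last-iterate rate for the algorithm of [1].

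This paper obtains both by describing the Kuhn-Tucker schedules that the algorithm can visit. We assume smooth data and limiting extremals that are *regular*. This means mainly that they have finitely many arcs, transversal switches, and unsaturated two-mode singular arcs satisfying the strict Kelley condition [9]. An extremal is *nondegenerate* if its shooting Jacobian is nonsingular. The results are as follows.

| Regular limiting extremals | Algorithm | Conclusion |
|---|---|---|
| No singular arc | that of [1] | finite termination |
| One singular arc, nondegenerate | that of [1] | $\lvert\Theta_m\rvert\asymp m^{-2}$ |
| One singular arc, possibly degenerate | that of [1] | $\min_{j\le m}\lvert\Theta_j\rvert=O(m^{-2+\delta})$ for all $\delta>0$ |
| Several singular arcs, nondegenerate | that of [1] | $\lvert\Theta_m\rvert=O(m^{-1})$ |
| Several singular arcs, nondegenerate | one extra line search | $\lvert\Theta_m\rvert\asymp m^{-2}$ |

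Here $\asymp$ means that the ratio lies between two positive constants. For affine modes with a common matrix and $\nabla^2L$ positive definite, a regular extremal is automatically nondegenerate, and the limit is the global relaxed optimum.

Several ideas are borrowed. The local geometry at a singular arc is Kupka's fold [10]. Shooting for singular arcs is developed in [11], [12], and we use Goh's transformation [13]. Our treatment of many short mode intervals as the discretization of a flow follows the theory of nearly glancing billiard orbits [14], [15].

Section II recalls the algorithm and states the regularity conditions. Section III specifies the line searches, Section IV proves the results, and Section V concludes.

## II. BACKGROUND

*Assumption 2.1.* The functions $f_\alpha$ and $L$ are $C^\infty$, and $\|f_\alpha(x)\|\le K(1+\|x\|)$ for some $K$.

Put $z=(x,p)$ and $H_\alpha(z)=p^Tf_\alpha(x)+L(x)$. Let $X_\alpha=(\nabla_pH_\alpha,-\nabla_xH_\alpha)$ be the Hamiltonian vector field. We write $e^{\theta X}$ for the flow of a field $X$, and $Xg$ for the derivative of $g$ along $X$. The state and costate of a schedule solve $\dot z=X_{u(t)}(z)$ with $x(0)=x_0$ and $p(T)=0$. By Gronwall's inequality they are bounded and Lipschitz in $t$, uniformly over all schedules.

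Let $P_\sigma$ be the problem of minimizing $J$ over the ordered switching times of a fixed sequence $\sigma$. If $\tau_i$ separates a mode $\alpha$ from the next mode $\beta$, then [3]

$$\partial J/\partial\tau_i=H_\alpha(z(\tau_i))-H_\beta(z(\tau_i)).\tag{3}$$

Modes of zero duration are allowed. We call a maximal interval of positive length on which $u$ is constant a *piece*, and a common endpoint of two pieces a *switch*.

A *KT schedule* is a Kuhn-Tucker point of some $P_\sigma$. The switching times that coincide at a switch can be moved together in either direction. Summing (3) over them shows that, in a KT schedule, the two modes meeting at a switch have equal Hamiltonians there. Since $X_\alpha H_\alpha=0$, the function $H_{u(t)}(z(t))$ is then constant. The optimality function is

$$\Theta=\min_{\beta\in A,\;t\in[0,T]}\big[H_\beta(z(t))-H_{u(t)}(z(t))\big]\le0.\tag{4}$$

*Algorithm 2.1* [1].

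*Step 1.* Compute a KT schedule for the current sequence $\sigma$.

*Step 2.* Compute $\Theta$, and stop if $\Theta=0$.

*Step 3.* Take a minimizer $(\beta,t^*)$ in (4), insert $\beta$ at $t^*$ with zero duration, and return to Step 1.

Let $z_m,J_m,\Theta_m$ refer to the $m$th KT schedule. An *extremal* is a Lipschitz curve $\bar z$ with $\bar x(0)=x_0$, $\bar p(T)=0$ and

$$\dot{\bar z}\in\operatorname{conv}\{X_\alpha(\bar z):\alpha\text{ minimizes }H_\alpha(\bar z)\}\quad\text{a.e.}$$

In an infinite run, $\{z_m\}$ is relatively compact in the uniform norm. Since $\Theta_m\to0$, passing to weak limits of the mode indicators shows that every accumulation point is an extremal. These are the *limiting extremals* of the run.

For a pair of modes $\alpha,\beta$ we use the notation

$$\varphi=H_\beta-H_\alpha,\qquad v=X_\alpha\varphi=X_\beta\varphi,\qquad \kappa_\alpha=X_\alpha v,\qquad\kappa_\beta=X_\beta v .$$

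The two expressions for $v$ agree because $X_\beta-X_\alpha$ is the Hamiltonian field of $\varphi$. Thus $\dot\varphi=v$ and $\ddot\varphi=\kappa_\gamma$ while $\gamma\in\{\alpha,\beta\}$ is active.

*Definition 2.1.* An extremal is *regular* if there are times $0=t_0<\dots<t_\nu=T$ with the following properties.

- **(R1)** Each $(t_{i-1},t_i)$ is either a *bang arc*, on which one fixed mode is the only minimizer of the Hamiltonian, or a *singular arc*, on which two fixed modes are the only minimizers. There is one minimizer at $t=0$, and there are two at each junction $t_1,\dots,t_{\nu-1}$. No two singular arcs are adjacent.
- **(R2)** At a junction of two bang arcs, $v\ne0$ for the minimizing pair.
- **(R3)** On the closure of a singular arc with modes $\alpha,\beta$, we have $\kappa_\alpha>0>\kappa_\beta$.
- **(R4)** The modes minimizing $\nabla L^Tf_\gamma$ at $\bar x(T)$ are exactly those of the last arc.

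Condition (R4) breaks the tie among all modes caused by $p(T)=0$. Condition (R3) is unchanged when $\alpha$ and $\beta$ are interchanged. On a singular arc $\varphi=v=0$, so $\bar z$ follows the field

$$X_{\rm s}=(1-\bar u)X_\alpha+\bar uX_\beta,\qquad \bar u=\frac{\kappa_\alpha}{\kappa_\alpha-\kappa_\beta}.\tag{5}$$

Hence (R3) combines the strict Kelley condition $\kappa_\alpha>\kappa_\beta$ with $0<\bar u<1$.

Next, let $\omega=(\xi,t_1,\dots,t_{\nu-1})$ vary near the terminal state and junction times of $\bar z$. Integrate backward from $z(T)=(\xi,0)$, using $X_\alpha$ on bang arcs and (5) on singular arcs. The *shooting function* $G(\omega)$ has the components

- $x(0)-x_0$;
- $\varphi$ at each junction of two bang arcs;
- $\varphi$ and $v$ at the right end of each singular arc, with $\varphi$ omitted if that end is $T$.

It has as many components as variables, and it vanishes at $\bar z$.

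*Definition 2.2.* A regular extremal is *nondegenerate* if $DG$ is nonsingular there.

*Example.* Let $\dot x=\pm1$, $L=x^2/2$ and $0<x_0<T$. The extremal descends to zero and stays there. It is regular and nondegenerate, with one singular arc. A nearby KT schedule with $N$ pieces after its first switch oscillates with amplitude $d=(T-x_0)/(2N+1)$. It has $\Theta=-d^2$ and excess cost $(T-x_0)d^2/6$. Section IV shows that this behavior is general.

## III. ALGORITHM WITH SUFFICIENT DESCENT

Suppose that Step 3 has just inserted $\beta$ at $t^*$. We define two schedules for the enlarged sequence. In both, moving switching times carry along any others that they meet.

The *Armijo point* is that of [1]. Fix $\mu\in(0,1)$ and a sequence of trial steps decreasing to zero. For a step $\lambda$, put the mode $\beta$ on $[t^*-\lambda|\Theta|,t^*+\lambda|\Theta|]\cap[0,T]$. Take the largest trial step that lowers $J$ by at least $\mu\lambda\Theta^2$.

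The *transfer point* is an optional addition. It is defined when $u$ has a switch and $t^*$ is interior to a piece. Let $\tau$ be a switch nearest to $t^*$. Translate the part of the piece between $t^*$ and $\tau$ by a distance $\ell$ into the neighboring piece, and fill the resulting gap at $t^*$ with $\beta$. Take the largest $\ell\in\{2^{-i}T:i\ge0\}$ that does not exceed the length of the neighboring piece and lowers $J$ by at least $\ell|\Theta|/2$. Such an $\ell$ exists because, by the KT property, the derivative of $J$ at $\ell=0$ is $\Theta$.

*Algorithm 3.1* (Step 1 after an insertion).

*Step 1.* Compute the Armijo point. In the *version with transfer*, replace it by the transfer point if that is defined and has lower cost.

*Step 2.* By any method, compute a KT schedule for the enlarged sequence whose cost is no greater.

The version without transfer includes the algorithm of [1].

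We shall use one expansion for both points. Let $u'$ be another signal, with state $x+\delta x$. Adding $\int_0^T\frac{d}{dt}(p^T\delta x)\,dt=0$ to the difference of costs and applying Taylor's formula gives

$$J(u')-J(u)=\int_0^T\Big[(H_{u'}-H_u)(z)+\nabla_x(H_{u'}-H_u)(z)^T\delta x+O(\|\delta x\|^2)\Big]dt.\tag{6}$$

The following estimate is of the usual needle-variation type; compare [1], [5].

*Proposition 3.1.* There is $c>0$ such that $J_m-J_{m+1}\ge c\,\Theta_m^2$ at every iteration.

*Proof.* If $\lambda|\Theta|\le T$, the inserted interval has length $\ell\in[\lambda|\Theta|,2\lambda|\Theta|]$, and $\delta x=O(\ell)$. At a KT schedule, $H_\beta-H_u$ is uniformly Lipschitz in $t$, since $H_u$ is constant. By (6), the change in cost is at most

$$\ell\Theta+C\ell^2\le-\lambda\Theta^2(1-4C\lambda).$$

As $\Theta$ is bounded, one fixed small trial step always passes the Armijo test. ∎

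In an infinite run, therefore, $J_m$ decreases strictly to a limit $J_\infty$, and $\Theta_m\to0$. Every limiting extremal has cost $J_\infty$.

## IV. CONVERGENCE ANALYSIS

Fix a regular extremal $\bar z$ with $k$ singular arcs and cost $\bar J$. Call a KT schedule *$\eta$-close* if $\|z-\bar z\|_\infty\le\eta$ and $|\Theta|\le\eta$. The lemmas and propositions below hold for sufficiently small $\eta$, with constants independent of the schedule.

Surround each junction of two bang arcs by a *bang window* $[t_i-\delta_0,t_i+\delta_0]$. Surround each singular arc $[a,b]$ by a *singular window* $[a-\delta_0,b+\delta_0]\cap[0,T]$. Take $\delta_0$ smaller than a third of the length of every arc, and so small that along $\bar z$:

- the inequality in (R2) or (R3) holds throughout the corresponding window;
- for $t<T$ in a window, both of its modes have smaller Hamiltonians than all other modes.

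*Lemma 4.1.* An $\eta$-close schedule has the following properties.

(i) Outside the singular windows, the active mode minimizes the Hamiltonian. There is exactly one switch in each bang window. Outside all windows the mode is that of $\bar z$.

(ii) In the window of a singular arc $[a,b]$, only its modes $\alpha,\beta$ are used, and all other modes have larger Hamiltonians for $t<T$. Let $a'$ be the first switch in the window. Let $b'$ be the last one, or $b'=T$ if $b=T$. Then $[a',b']$ consists of alternating pieces at whose endpoints $\varphi=0$. Uniformly as $\eta\to0$, we have $a'\to a$ and $b'\to b$, and the lengths of these pieces tend to zero.

*Proof.* Let $\alpha$ be a mode of the last arc, and let $\gamma$ be a mode not belonging to that arc. The function $H_\gamma-H_\alpha$ vanishes at $T$, and its time derivative is $-\nabla L^T(f_\gamma-f_\alpha)+O(\|p\|)$. By (R4), it is at least $c(T-t)$ on a fixed interval ending at $T$. No switch from $\alpha$ to $\gamma$ can occur there.

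Away from $T$, the strict gaps between Hamiltonians along $\bar z$ persist along $z$, and the active Hamiltonian is within $\eta$ of the minimum. Together these facts identify the modes inside and outside the windows.

In a bang window, $\varphi(z(t))$ is strictly monotone and changes sign. A switch can occur only at its zero, and the modes at the two ends differ. This proves (i).

In a singular window, $\varphi(\bar z(t))\ne0$ outside $[a,b]$, so all switches approach $[a,b]$ as $\eta\to0$. On $[a,b]$ we have $v(z)=O(\eta)$, while on each piece $\dot v$ has one sign and $|\dot v|\ge c$. Each piece therefore meets $[a,b]$ in an interval of length $O(\eta)$. Finally, $\varphi$ vanishes at switches and at $T$. This proves (ii). ∎

We now describe the backward passage through one piece. Fix a singular arc and put $e_\alpha=1$, $e_\beta=-1$. For $\gamma\in\{\alpha,\beta\}$, write

$$\varphi(e^{\theta X_\gamma}z)-\varphi(z)=\theta v(z)+\theta^2q_\gamma(z,\theta),\qquad q_\gamma(z,0)=\kappa_\gamma(z)/2,\tag{7}$$

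with $q_\gamma$ smooth. By the implicit function theorem, the equation

$$e_\gamma\, r\,q_\gamma\big(z,-e_\gamma v(z)r\big)=1$$

has a smooth solution $r=r_\gamma(z)>0$ near $\bar z([a,b])$, equal to $2/|\kappa_\gamma|$ where $v=0$.

Put $w=e_\gamma v(z)$. Then (7) vanishes at $\theta=-wr_\gamma(z)$. Differentiating (7) in $\theta$ at this value gives

$$-e_\gamma v(e^{\theta X_\gamma}z)=w+w^2c_\gamma(z),\tag{8}$$

where $c_\gamma=-e_\gamma r_\gamma^2\,\partial_\theta q_\gamma(z,-e_\gamma vr_\gamma)$ is smooth. Writing $w=\epsilon\rho$ and treating $\rho$ as an independent variable, define

$$S_\gamma^\epsilon(z,t,\rho)=\Big(e^{-\epsilon\rho r_\gamma(z)X_\gamma}z,\;\;t-\epsilon\rho r_\gamma(z),\;\;\rho+\epsilon\rho^2c_\gamma(z)\Big).\tag{9}$$

The first component is the flow of $X_\gamma$ for the time $-\epsilon\rho r_\gamma(z)$. The map (9) is smooth in all its variables and has the form $\mathrm{id}+\epsilon Y_\gamma+O(\epsilon^2)$.

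Let $Y=(Y_\alpha+Y_\beta)/2$. Along its flow with $\rho>0$, the variable $t$ decreases strictly, and

$$\frac{dz}{dt}=\tilde X:=\frac{r_\alpha X_\alpha+r_\beta X_\beta}{r_\alpha+r_\beta},\qquad\frac{d\log\rho}{dt}=-\frac{c_\alpha+c_\beta}{r_\alpha+r_\beta}.\tag{10}$$

On $\{v=0\}$ we have $\tilde X=X_{\rm s}$. The orbit of $Y$ from $(\bar z(b),b,1)$ therefore retraces the singular arc, with $\rho$ between positive constants. It reaches $t=a$ at a finite flow time $\bar s>0$ and continues a little beyond.

*Lemma 4.2.* (i) The composition of $N$ alternating maps $S_\alpha^{s/N},S_\beta^{s/N}$, applied to $(z,t,1)$, equals $e^{sY}(z,t,1)+O(1/N)$ in every $C^r$ norm with respect to $(z,t,s)$. This holds for large $N$, for $(z,t)$ in a fixed neighborhood of $(\bar z(b),b)$, and for $0\le s\le\bar s+\delta_1$ with some $\delta_1>0$. The $i$th intermediate point is within $O(1/N)$ of $e^{(is/N)Y}(z,t,1)$.

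(ii) Let an $\eta$-close schedule have $N$ pieces in $[a',b']$, and put $s=N|v(z(b'))|$. The maps in (i), started at $(z(b'),b',1)$ with the mode of the last piece, produce the endpoints of these pieces. Moreover $s\to\bar s$ uniformly as $\eta\to0$.

(iii) These pieces have lengths $\asymp1/N$, and $v=O(1/N)$ on them. The maximum of $H_u-\min_\gamma H_\gamma$ over the window is $\asymp N^{-2}$. In the window, this difference is positive only within $O(1/N)$ of $[a',b']$.

*Proof.* (i) In either order, two consecutive maps equal $e^{2\epsilon Y}+O(\epsilon^2)$ in every $C^r$ norm. Treat $s$ as an additional constant coordinate. We then have a smooth, consistent one-step method for the field $sY$, with step $2/N$. Its derivatives up to order $r$ form a consistent one-step method for the corresponding variational equations. The local errors are $O(N^{-2})$, so the discrete Gronwall inequality gives a global error $O(N^{-1})$. An unpaired last step adds $O(N^{-1})$.

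(ii) On a piece with mode $\gamma$, the function $e_\gamma\varphi$ is strictly convex and vanishes at both ends. Thus $w=e_\gamma v>0$ at the right end. The piece is short, and by strict convexity (7) has at most one small nonzero root. Hence its length is $wr_\gamma$. By (8) and induction, the maps (9) with $\epsilon=|v(z(b'))|=s/N$ produce all the endpoints.

As $\eta\to0$, we have $\epsilon\to0$ and $(z(b'),b')\to(\bar z(b),b)$. Fix $0<\delta<\delta_1$. If $N\epsilon\le\bar s-\delta$, then (i) keeps $a'$ a fixed distance to the right of $a$. If $N\epsilon\ge\bar s+\delta$, apply (i) to the first $\lceil(\bar s+\delta/2)/\epsilon\rceil$ maps. This keeps $a'$ a fixed distance to the left of $a$. For small $\eta$, both cases contradict Lemma 4.1.

(iii) The lengths are $(s/N)\rho r_\gamma\asymp1/N$, and $|v|=(s/N)\rho$ at the endpoints. On a piece $[t',t'']$ with mode $\gamma$ we have $e_\gamma\ddot\varphi\asymp1$, so

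$$H_u-\min_{\gamma'}H_{\gamma'}=-e_\gamma\varphi\asymp(t-t')(t''-t).\tag{11}$$

On the part of the window before $a'$, where a single mode $\gamma$ is active, Taylor's formula gives

$$-e_\gamma\varphi\le C|t-a'|/N-c|t-a'|^2.$$

The same holds after $b'$, with $b'$ in place of $a'$. These estimates prove (iii). ∎

Suppose now that $k\ge1$. Let $N_j$ be the number of pieces associated with the $j$th singular arc, and put

$$\mathbf N=(N_1,\dots,N_k),\qquad h=\max_j1/N_j.$$

Lemmas 4.1 and 4.2 show that $h\to0$ as $\eta\to0$, and that

$$|\Theta|\asymp h^2.\tag{12}$$

The vector $\mathbf N$ determines the order of the modes, since the first piece of each group has the mode opposite to that of the preceding bang arc.

We next define a shooting function for KT schedules whose dimension does not depend on $\mathbf N$. In $\omega$, replace the left endpoint of the $j$th singular arc by a variable $s_j$. Call the resulting vector $\pi$, and let $\bar\pi$ be its value for $\bar z$, with $s_j=\bar s_j$.

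Integrate backward as before, but cross the $j$th singular arc by $N_j$ alternating maps (9), with $\epsilon=s_j/N_j$ and initial value $\rho=1$. Let $G_{\mathbf N}(\pi)$ have the same components as $G$, except that $v$ is replaced by $v-e_\gamma s_j/N_j$, where $\gamma$ is the mode of the last piece of the group. Define $G_\infty$ similarly, using $e^{s_jY}$ and leaving $v$ unchanged. By Lemma 4.2(i), on a fixed ball $B$ about $\bar\pi$,

$$G_{\mathbf N}=G_\infty+O(h)\quad\text{in every }C^r\text{ norm}.\tag{13}$$

By Lemmas 4.1 and 4.2(ii), each $\eta$-close schedule is generated by a zero $\pi$ of its function $G_{\mathbf N}$, and $\pi\to\bar\pi$ uniformly as $\eta\to0$.

*Lemma 4.3.* Let $\bar z$ be nondegenerate. For each $\mathbf N$, the $\eta$-close schedules define at most one signal $u$. It satisfies $\|z-\bar z\|_\infty=O(h)$. Its times $a',b'$ and its switches in the bang windows are within $O(h)$ of the corresponding times of $\bar z$.

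*Proof.* The left endpoint produced by $e^{s_jY}$ has nonzero derivative in $s_j$. Otherwise it depends only on variables met earlier in the backward integration. So a local change of variables turns $G_\infty$ into the function $\tilde G$ obtained from $G$ by using $\tilde X$ in place of $X_{\rm s}$.

These two fields agree on the smooth hypersurface $\{v=0\}$ and are tangent to it. A vector in the kernel of $DG$ or $D\tilde G$ produces a variation tangent to this hypersurface at the right end of each singular arc. The two linearized flows then agree along that arc. Backward induction over the arcs shows that the kernels coincide. Hence $DG_\infty(\bar\pi)$ is nonsingular.

After shrinking $B$, (13) gives, for small $h$,

$$\|G_{\mathbf N}(\pi)-G_{\mathbf N}(\pi')\|\ge c\|\pi-\pi'\|\qquad(\pi,\pi'\in B).$$

There is thus at most one zero in $B$. Since $G_{\mathbf N}(\bar\pi)=O(h)$, it lies within $O(h)$ of $\bar\pi$. The remaining claims follow from Lemma 4.2(i), smooth dependence on initial data, and the uniform Lipschitz bound on $z$. ∎

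*Proposition 4.1.* Let $\bar z$ be nondegenerate, with $k\ge1$. Every $\eta$-close schedule satisfies

$$J-\bar J\asymp h^2\asymp|\Theta|.\tag{14}$$

*Proof.* Put $\delta z=z-\bar z$, so that $\delta z=O(h)$. Write $H(z,u)$ for the Hamiltonian of a mode or of a convex combination of modes, and $\bar u(t)$ for the control of $\bar z$. We have $J=\int(H-p^T\dot x)\,dt$, and likewise for $\bar J$. Integration by parts, with $\delta x(0)=0$ and $p(T)=\bar p(T)=0$, gives

$$J-\bar J=\int_0^T\Big[H(z,u)-H(\bar z,\bar u)-\tfrac12\big(\nabla_zH(z,u)+\nabla_zH(\bar z,\bar u)\big)^T\delta z\Big]dt.\tag{15}$$

Where $u=\bar u$, the integrand is the error of the trapezoidal rule and is $O(h^3)$. This covers all times outside the windows.

In a window, identify a control with its weight on $\beta$, so that $H=H_\alpha+u\varphi$. Put $\delta u=u-\bar u$ and $Q(t)=\nabla^2\varphi(\bar z(t))$. Separating the mean of the two controls from their difference shows that the integrand is

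$$\tfrac12\delta u\,\big(\varphi(z)+\varphi(\bar z)\big)-\tfrac14\delta u\;\delta z^TQ\,\delta z+O(h^3).\tag{16}$$

*Bang windows.* Here $\delta u$ is constant between the switches $\tau$ of $u$ and $\bar\tau$ of $\bar u$, and is zero elsewhere. This interval has length $O(h)$, and on it

$$\varphi(z)+\varphi(\bar z)=v(\bar z(\bar\tau))\,(2t-\tau-\bar\tau)+O(h^2).$$

The linear term integrates to zero. Thus the window contributes $O(h^3)$.

*Singular windows, second term of (16).* Put $X=X_\beta-X_\alpha$ and

$$y=\frac{v(z)-v(\bar z)}{(\kappa_\beta-\kappa_\alpha)(\bar z)},\qquad\zeta=\delta z-yX(\bar z).$$

Then $y=O(h)$ and $\dot y=\delta u+O(h)$. Since $\delta\dot z=\delta u\,X(\bar z)+O(h)$, both $\zeta$ and $\dot\zeta$ are $O(h)$. Consequently

$$\delta u\;\delta z^TQ\,\delta z=\dot y\,(R_0y^2+R_1y+R_2)+O(h^3),$$

where $R_0=X^TQX$, $R_1=2X^TQ\zeta$ and $R_2=\zeta^TQ\zeta$. Both $R_i$ and $\dot R_i$ are $O(h^i)$. Up to $O(h^3)$, the right-hand side is therefore the derivative of $R_0y^3/3+R_1y^2/2+R_2y$, which is itself $O(h^3)$. So this term contributes $O(h^3)$.

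*Singular windows, first term of (16).* On $[a,b]\cap[a',b']$ we have $\varphi(\bar z)=0$. On an $\alpha$-piece there, $\delta u=-\bar u$ and $\varphi(z)\le0$. On a $\beta$-piece, $\delta u=1-\bar u$ and $\varphi(z)\ge0$. Hence $\delta u\,\varphi(z)\asymp|\varphi(z)|$, and by (11) the integral over this intersection is $\asymp N_j^{-2}$.

The rest of the support of $\delta u$ in the window lies within $O(h)$ of $a$ or $b$. Both $\varphi(z)$ and $\varphi(\bar z)$ are $O(h^2)$ there, so it contributes $O(h^3)$.

Altogether $J-\bar J$ is the sum of a term $\asymp\sum_jN_j^{-2}\asymp h^2$ and a term $O(h^3)$. With (12), this proves (14). ∎

*Proposition 4.2.* If $k\ge1$, then at every $\eta$-close schedule the transfer point is defined and lowers $J$ by at least $c|\Theta|^{3/2}$.

*Proof.* By Lemma 4.1, $t^*$ is interior to a piece and lies in a singular window, say the $j$th. Name its modes so that $\alpha$ is active at $t^*$ and $\beta$ is inserted. Lemma 4.2(iii) and (12) give $1/N_j\asymp h$. The nearest switch $\tau$ is within $O(h)$ of $t^*$. The piece beyond $\tau$ has mode $\beta$ and length at least $c_1h$.

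Let $\ell\le c_1h$. The change $\delta u$ in the weight on $\beta$ is the indicator of an interval of length $\ell$ adjacent to $t^*$, minus that of an interval of length $\ell$ adjacent to $\tau$. Both lie in an interval $I$ of length $O(h)$, on which $\dot\varphi=O(h)$. Since $\varphi=\Theta$ at $t^*$ and $\varphi=0$ at $\tau$,

$$\int\delta u\,\varphi\,dt=\ell\Theta+O(\ell^2h).$$

Put $g=f_\beta-f_\alpha$ and $y(t)=\int_0^t\delta u$. Then $|y|\le\ell$, and $y$ vanishes outside $I$. Gronwall's inequality gives $\delta x=O(\ell)$, so the derivative of $\delta x-yg(x)$ is $O(\ell)$. Therefore $\delta x=yg(x)+O(\ell h)$ on $I$, and $\delta x=O(\ell h)$ after $I$. It follows that $\int\|\delta x\|^2dt=O(\ell^2h)$. Integration by parts also gives

$$\int\delta u\,\nabla_x\varphi^T\delta x\,dt=\int_I y\dot y\,\nabla_x\varphi^Tg\,dt+O(\ell^2h)=O(\ell^2h).$$

By (6), the change in cost is at most $\ell\Theta+C\ell^2h$. By (12), every $\ell\le c_2h$ passes the test, for some $c_2>0$. The accepted length is at least $c_2h/2$, and the claim follows. ∎

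We can now prove the main result.

**Theorem 4.1.** Let Assumption 2.1 hold. Consider a run of Algorithm 2.1, with either version of Algorithm 3.1, that does not stop.

**(a)** No limiting extremal is a regular extremal without singular arcs.

**(b)** If every limiting extremal is regular and nondegenerate and has one singular arc, then

$$|\Theta_m|\asymp J_m-J_\infty\asymp m^{-2}.\tag{17}$$

**(c)** If every limiting extremal is regular and nondegenerate, with any number of singular arcs, then $|\Theta_m|\asymp J_m-J_\infty$ and

$$c\,m^{-2}\le|\Theta_m|\le C\,m^{-1}.$$

For the version with transfer, (17) holds.

**(d)** If every limiting extremal is regular and has one singular arc, then, without any nondegeneracy assumption, $\min_{j\le m}|\Theta_j|=O(m^{-2+\delta})$ for every $\delta>0$.

The constants may depend on the run, but not on $m$.

*Proof.* (a) Some iterate would be $\eta$-close to such an extremal. By Lemma 4.1(i) it would have $\Theta_m=0$, and the algorithm would stop.

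In the other cases, compactness of the set of limiting extremals gives finitely many of them, say $P$, and an index $m_0$ with the following property. Every iterate with $m>m_0$ is close enough to one of these extremals for the preceding results to apply. By (a), each has a singular arc. Put $E_m=J_m-J_\infty>0$.

(c) Proposition 4.1 gives $|\Theta_m|\asymp E_m$. Each iteration adds at most two switching times, so $h\ge c/m$. The lower bound follows from (12).

Propositions 3.1 and 4.2 now give, for large $m$,

$$E_{m+1}\le E_m-cE_m^{1+\theta},$$

with $\theta=1$ in general and $\theta=1/2$ for the version with transfer. By convexity of $E\mapsto E^{-\theta}$, we have $E_{m+1}^{-\theta}\ge E_m^{-\theta}+c\theta$. Hence $E_m=O(m^{-1/\theta})$.

(b) Label each iterate after $m_0$ by its nearby extremal and its number $N_1$ of pieces. The costs decrease strictly, so by Lemma 4.3 no label occurs twice. Among the iterates $m_0+1,\dots,m$, one therefore has $N_1\ge(m-m_0)/P$. Call its index $m'$. By (14) and monotonicity,

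$$|\Theta_m|\le CE_m\le CE_{m'}\le C'(m-m_0)^{-2}.$$

The lower bound is that of (c).

(d) We use Yomdin's quantitative Sard theorem [16] in the following form. *Let a real function on a ball in $\mathbb R^d$ have $C^r$ norm at most $M$. For $0<\lambda\le1$, its critical values can be covered by $C\lambda^{-d/r}$ intervals of length $\lambda$, where $C$ depends only on $d,r,M$ and the ball.*

Fix one of the $P$ extremals and a large $N=N_1$. For $\pi\in B$, the backward integration defining $G_N$ produces a switched trajectory with a variable initial state. Put

$$F_N(\pi)=\int_0^TL(x)\,dt-p(0)^T\big(x(0)-x_0\big).$$

Append the running cost as a coordinate in Lemma 4.2(i). This shows that, for each $r$, the $C^r$ norms of the $F_N$ on $B$ are bounded independently of $N$.

The derivative of the cost with respect to the initial state is $p(0)$. With (3), this gives

$$dF_N=-(x(0)-x_0)^Tdp(0)+\sum_i\big(H_{u(\tau_i-)}-H_{u(\tau_i+)}\big)(z(\tau_i))\,d\tau_i .$$

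Thus the cost of each $\eta$-close schedule is a critical value of its function $F_N$.

Consider the iterates after $m_0$ with $|\Theta_m|\ge\varepsilon$. By (12) they have $N\le C\varepsilon^{-1/2}$. By Proposition 3.1 their costs differ pairwise by at least $c\varepsilon^2$. Yomdin's theorem allows $O(\varepsilon^{-2d/r})$ of them for each extremal and each $N$, where $d$ is the largest dimension of the $P$ balls. Their total number is $O(\varepsilon^{-1/2-2d/r})$. Since $r$ is arbitrary, (d) follows. ∎

For the following convex problems, the hypotheses concern only the solution of the problem and not the run.

**Corollary 4.1.** Let $f_\alpha(x)=Mx+d_\alpha$, and let $L$ be $C^\infty$ with positive definite Hessian. There is exactly one extremal $\bar z$, and its cost $\bar J$ is the minimum over all relaxed controls (convex combinations of modes). Suppose that it is regular, with $k$ singular arcs. Then it is nondegenerate, and the following holds from every initial schedule.

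- If $k=0$, the algorithm stops at a global minimizer.
- If $k\ge1$, it does not stop, $z_m\to\bar z$ uniformly, and $|\Theta_m|\asymp J_m-\bar J=O(m^{-1})$. Both quantities are $\asymp m^{-2}$ if $k=1$ or the version with transfer is used.

*Proof.* Any run produces an extremal, either as its last iterate or as a limit. For an extremal $\bar z$ and any relaxed control $u$, integration by parts gives

$$J(u)-\bar J=\int_0^T\big[H(\bar z,u)-H(\bar z,\bar u)\big]dt+\int_0^T\big[L(x)-L(\bar x)-\nabla L(\bar x)^T(x-\bar x)\big]dt .$$

Both integrals are nonnegative, and the second vanishes only if $x=\bar x$. So $\bar x$ is the unique optimal trajectory, and it determines $\bar p$.

Now take a vector in $\ker DG$. Let $(\delta x,\delta p)$ be the resulting variation at fixed times, and put $g=d_\beta-d_\alpha$ for the relevant pair of modes. Since $X_{\rm s}\varphi=v$ and $X_{\rm s}v=0$, the kernel conditions give $g^T\delta p=0$ along each singular arc. On every arc, therefore,

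$$\frac d{dt}(\delta p^T\delta x)=-\delta x^T\nabla^2L\,\delta x .$$

At a junction $t_i$, the function $\delta p$ is continuous, while $\delta x$ jumps by a nonzero multiple of $g\,\delta t_i$. Here $g\neq0$ by (R2) or (R3). At an end of a singular arc, $\delta p^T\delta x$ is thus continuous. At a switch from a bang arc $\alpha$ to a bang arc $\beta$, we have $v<0$ and $g^T\delta p+v\,\delta t_i=0$. The jump of $\delta p^T\delta x$ there is

$$-g^T\delta p\,\delta t_i=v\,\delta t_i^2\le0.$$

Hence $\delta p^T\delta x$ is nonincreasing, and it vanishes at both $0$ and $T$. It follows that $\delta x\equiv0$, so $\delta\xi=0$ and all $\delta t_i=0$. This proves nondegeneracy.

If the algorithm stops, its last schedule generates $\bar z$ using minimizing modes. This is impossible for $k\ge1$, because $v\equiv0$ on a singular arc whereas $\dot v=\kappa_\gamma\ne0$ on a piece. The remaining assertions follow from Theorem 4.1. ∎

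## V. CONCLUSIONS

For smooth systems, the convergence $\Theta_m\to0$ proved in [1] becomes finite termination at regular bang-bang extremals. It has exact order $m^{-2}$ when the limiting extremals are regular and nondegenerate with one singular arc. In that case there is at most one nearby Kuhn-Tucker signal for each number of switches, so strict descent forces the rate. With several singular arcs, the same order is obtained by adding the transfer step.

We have not determined whether the bound $O(m^{-1})$ is sharp for the unmodified algorithm with several singular arcs. The analysis also leaves out Fuller-type chattering, saturated singular controls, singular arcs that begin at $t=0$, and ties among three or more minimizing modes before the final time.

## REFERENCES

[1] H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest. A Provably Convergent Algorithm for Transition-Time Optimization in Switched Systems. *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, Seville, 2005.

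[2] H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest. Gradient Descent Approach to Optimal Mode Scheduling in Hybrid Dynamical Systems. *Journal of Optimization Theory and Applications*, Vol. 136, 2008.

[3] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 51, 2006.

[4] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S.S. Sastry, R. Bajcsy, and C.J. Tomlin. A Descent Algorithm for the Optimal Control of Constrained Nonlinear Switched Dynamical Systems. *Proc. Hybrid Systems: Computation and Control*, 2010.

[5] Y. Wardi and M. Egerstedt. Algorithm for Optimal Mode Scheduling in Switched Systems. arXiv:1107.3099.

[6] T.M. Caldwell and T.D. Murphey. Projection-Based Iterative Mode Scheduling for Switched Systems. arXiv:1709.02405.

[7] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S.S. Sastry. Consistent Approximations for the Optimal Control of Constrained Switched Systems. arXiv:1208.0062.

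[8] S. Gratton, C.-K. Sim, and Ph.L. Toint. Refining Asymptotic Complexity Bounds for Nonconvex Optimization Methods, Including Why Steepest Descent Is $o(\epsilon^{-2})$ Rather Than $\mathcal O(\epsilon^{-2})$. arXiv:2408.09124.

[9] H.J. Kelley. A Second Variation Test for Singular Extremals. *AIAA Journal*, Vol. 2, 1964.

[10] I. Kupka. Geometric Theory of Extremals in Optimal Control Problems. I. The Fold and Maxwell Case. *Transactions of the American Mathematical Society*, Vol. 299, 1987.

[11] H. Maurer. Numerical Solution of Singular Control Problems Using Multiple Shooting Techniques. *Journal of Optimization Theory and Applications*, Vol. 18, 1976.

[12] M.S. Aronna, J.F. Bonnans, and P. Martinon. A Shooting Algorithm for Optimal Control Problems with Singular Arcs. *Journal of Optimization Theory and Applications*, Vol. 158, 2013.

[13] B.S. Goh. Necessary Conditions for Singular Extremals Involving Multiple Control Variables. *SIAM Journal on Control*, Vol. 4, 1966.

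[14] V.F. Lazutkin. The Existence of Caustics for a Billiard Problem in a Convex Domain. *Mathematics of the USSR-Izvestiya*, Vol. 7, 1973.

[15] S. Marvizi and R. Melrose. Spectral Invariants of Convex Planar Regions. *Journal of Differential Geometry*, Vol. 17, 1982.

[16] Y. Yomdin. The Geometry of Critical and Near-Critical Values of Differentiable Mappings. *Mathematische Annalen*, Vol. 264, 1983.
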